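# The Price of an Exploration Policy: Minimax Regret with Black-Box Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost reinforcement learning when action values come from an estimation black box. Exploration-enhanced Politex supplies such a box with data from one exploration policy and has regret $\tilde O(T^{4/5}+\varepsilon_0T)$, where $\varepsilon_0$ is the approximation error. We determine the best possible regret. Suppose that $m$ steps of evaluation give error $\varepsilon(m)$ and cost $\rho$ more per step than following the evaluated policy. The minimax regret is then $\min_{m\le T}\{\rho m+T\varepsilon(m)\}$, capped at $T$, up to logarithmic factors and a polynomial in the mixing time. The upper bound comes from a multilevel version of Politex, which optimizes the policy for essentially the sample cost of one evaluation. At the parametric rate it gives $T^{2/3}$ with an exploration policy and $\sqrt T$ with on-policy estimation, for any function approximator. The lower bound applies to all algorithms. It shows that $T^{2/3}$ is unavoidable even if the exploration policy is known, covers the optimal policy, and excites $O(\log T)$ features that represent every action-value function exactly on its distribution.

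## 1 Introduction

A modular approach to reinforcement learning (RL) has three parts: a policy that explores, a routine that estimates values, and a rule that improves the policy. Abbasi-Yadkori et al. (2019b) analyzed this design for average-cost problems. Their algorithm, EE-Politex, builds on Politex (Abbasi-Yadkori et al., 2019a). It needs only one policy to explore, and it measures approximation error only on the distribution of that policy. Its regret is $\tilde O(T^{4/5}+\varepsilon_0T)$, and its authors noted that this may not be optimal.

Two questions follow. The first is how much the reduction from control to estimation must lose. If one value function can be estimated to accuracy $\delta$ from $\delta^{-2}$ samples, EE-Politex uses $\delta^{-4}$ samples to find a $\delta$-optimal policy. The second is whether a good exploration policy permits $\sqrt T$ regret, perhaps for an algorithm that is not modular. We answer both.

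For the first question, the reduction need only lose logarithmic factors. We run the black box on a random ladder of budgets $1,2,4,\dots$ and combine its answers. The combination has the bias of the largest budget but only logarithmic expected cost, and the policy update averages out its variance. Nothing is required of the black box beyond a mean-square error bound. It may be nonlinear and biased.

The answer to the second question is no. We construct environments in which useful observations can only be obtained through the exploration policy, whose cost must then be paid about $T^{2/3}$ times. The same construction matches our upper bound for every learning curve and every price of exploration. For $d$ linear features and coverage ratio $C$, it identifies the minimax regret as
$$
(Cd)^{1/3}T^{2/3}+\sqrt C\,\varepsilon_0T,
$$
capped at $T$, up to factors polynomial in the mixing time, the number of actions and $\log T$.

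## 2 Background

### 2.1 Problem definition

We consider a Markov decision process (MDP) with finitely many states, $A\ge2$ actions, costs $c(x,a)\in[0,1]$ and transition kernel $P$. The learner follows a single trajectory of length $T\ge2$. Policies are stationary and may be randomized, and $P_\pi$ is the state transition matrix of $\pi$. We write $[k]=\{1,\dots,k\}$, $\mathrm{sp}(f)=\max f-\min f$ and $\|f\|_\nu^2=\sum_z\nu(z)f(z)^2$. The notation $\tilde O$ hides powers of $\log T$ and $\log A$.

**Assumption A1 (Uniform mixing).** There is a known $\kappa\in[1,T]$ such that, with $\gamma=\exp(-1/\kappa)$, all policies $\pi$ and state distributions $\mu,\mu'$ satisfy
$$\|(\mu-\mu')^\top P_\pi\|_1\le\gamma\|\mu-\mu'\|_1 .$$

Let $\mu_\pi$ be the stationary distribution of $\pi$ and $\lambda_\pi$ its average cost. Define
$$
Q_\pi(x,a)=\sum_{t\ge0}\big(\mathbb E_\pi[c(x_t,a_t)\mid x_0=x,a_0=a]-\lambda_\pi\big),\qquad V_\pi(x)=\langle\pi(\cdot|x),Q_\pi(x,\cdot)\rangle .
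$$
Assumption A1 gives $\mathrm{sp}(P_\pi f)\le\gamma\,\mathrm{sp}(f)$ and $1/(1-\gamma)\le2\kappa$. Hence $\mathrm{sp}(V_\pi)\le2\kappa$ and $|Q_\pi|\le3\kappa$. The Bellman equation can be written as
$$
c(x,a)-\lambda_\pi=\big[Q_\pi(x,a)-V_\pi(x)\big]+\big[V_\pi(x)-(PV_\pi)(x,a)\big]. \tag{1}
$$

Fix a baseline policy $\pi^*$, not necessarily optimal, and let $\mu^*=\mu_{\pi^*}$. We write $\mu\otimes\pi$ for the distribution $\mu(x)\pi(a|x)$. Averaging (1) over $\mu^*\otimes\pi^*$ gives
$$
\lambda_\pi-\lambda_{\pi^*}=\sum_x\mu^*(x)\,\langle\pi(\cdot|x)-\pi^*(\cdot|x),\,Q_\pi(x,\cdot)\rangle . \tag{2}
$$
We study the expected regret $\mathfrak R_T=\mathbb E\sum_{t=1}^Tc(x_t,a_t)-T\lambda_{\pi^*}$.

### 2.2 Black-box value estimation

An *evaluator* receives a policy $\pi$ and a budget $m\le T$. It controls the system for $m$ steps from the current state and returns a function $\hat Q$. If it needs fewer steps, it follows $\pi$ for the remainder. We assume $|\hat Q|\le3\kappa$, since truncation only reduces the error.

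A *learning curve* is a nonincreasing function $\varepsilon(m)$ such that $\varepsilon(1)\ge1$ and $m\,\varepsilon(m)^2$ is nondecreasing. In particular, $\varepsilon(m)\ge m^{-1/2}$. Examples are $\varepsilon_0+c_0/\sqrt m$ with $c_0\ge1$, and $m^{-\alpha}$ with $0\le\alpha\le1/2$.

In the next two assumptions, expectations are conditional on everything that precedes the call.

**Assumption A2 (Accuracy).** For a known learning curve $\varepsilon$, every call satisfies
$$
\mathbb E\|\hat Q-Q_\pi\|^2_{\mu^*\otimes\pi^*}\le\varepsilon(m)^2,\qquad \mathbb E\|\hat Q-Q_\pi\|^2_{\mu^*\otimes\pi}\le\varepsilon(m)^2 .
$$

These are the two norms used by Abbasi-Yadkori et al. (2019a,b). Their error bound $\varepsilon_0+c_0\sqrt{\log(1/\delta)/m}$, valid with probability $1-\delta$, integrates to the curve $\varepsilon_0+c_0/\sqrt m$.

**Assumption A3 (Price).** For some $\rho\ge0$, the $m$ steps of every call satisfy
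$$
\mathbb E\sum_t\big[Q_\pi(x_t,a_t)-V_\pi(x_t)\big]\le\rho m .
$$

Assumption A3 only names a parameter. An evaluator that follows $\pi$ has $\rho=0$. By (1), any $m'$ consecutive steps contribute at most $m'+2\kappa$ to the sum, so every evaluator has $\rho\le3\kappa$.

Our results are stated in terms of
$$
\mathfrak R^*(T)=\min\Big\{T,\ \min_{m\in[T]}\big[\rho m+T\varepsilon(m)\big]\Big\}.
$$
This is the regret one would incur by paying for a single evaluation and then using a policy whose suboptimality equals the error of that evaluation.

### 2.3 Politex and estimation bias

Politex plays a Boltzmann policy over the sum of its past estimates. After $K$ phases with budget $m$, its analysis bounds the average suboptimality by a term of order $K^{-1/2}+\varepsilon(m)$. The second term does not shrink with $K$, because the evaluator may repeat the same error in every phase. At the parametric rate, accuracy $\delta$ thus takes $Km\approx\delta^{-4}$ steps. Balancing this against $T\delta$ gives $T^{4/5}$.

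## 3 Multilevel Politex

Algorithm 1 keeps the Boltzmann update and changes what is added to the sum. Most phases last only a few steps. A phase reaches budget $2^i$ with probability $2^{-i}$, and the correction found there is weighted by $2^i$.

> **Algorithm 1: ML-Politex**
>
> **Input:** largest budget $n=2^J\le T$.
>
> Set $K=n(J+1)\lceil\log A\rceil$, $\ v=18\kappa^2+24(J+1)\,n\,\varepsilon(n)^2$ and $\eta=\sqrt{\log A/(Kv)}$.
>
> **For** $k=1,\dots,K$:
> 1. Let $\pi_k(a|x)\propto\exp\big(-\eta\sum_{k'<k}\bar G_{k'}(x,a)\big)$.
> 2. Independently draw $I\in\{0,\dots,J\}$ with $\Pr(I\ge i)=2^{-i}$.
> 3. For $i=0,\dots,I$, in this order, evaluate $\pi_k$ with budget $2^i$ and obtain $\hat Q_i$. The evaluator is not told $I$.
> 4. Set $G_k=\hat Q_0+\sum_{i=1}^I2^i(\hat Q_i-\hat Q_{i-1})$ and $\bar G_k=\max\{G_k,-1/\eta\}$.
>
> Choose one of $\pi_1,\dots,\pi_K$ uniformly at random and follow it for the remaining time.

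The order in step 3 matters on a single trajectory. The law of an estimate can depend on the state in which the call starts. With a fixed order, the law of $\hat Q_i$ does not depend on how much higher the ladder goes.

A phase lasts $J+1$ steps in expectation, so the expected length of all $K$ phases is
$$
\bar\tau=n(J+1)^2\lceil\log A\rceil .
$$

### 3.1 Regret of ML-Politex

Write $\mathbb E_k$ for expectation given the history before phase $k$. The first lemma says that $G_k$ has the mean of the most expensive estimate and a controlled second moment.

**Lemma 3.1.** *Under A1 and A2, $\mathbb E_kG_k=\mathbb E_k\hat Q_J$, where $\hat Q_J$ is the estimate that the full ladder would return. Moreover, $\mathbb E_k\|G_k\|^2\le v$ in both norms of A2, taken with $\pi=\pi_k$.*

It follows that optimization costs little more than one evaluation.

**Theorem 3.2.** *Under A1 and A2, the policies produced in $\bar\tau=\tilde O(n)$ expected steps satisfy*
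$$
\mathbb E\Big(\frac1K\sum_{k=1}^K(\lambda_{\pi_k}-\lambda_{\pi^*})\Big)_+\le23\Big(\varepsilon(n)+\frac{\kappa}{\sqrt n}\Big).
$$

To bound the regret we must also account for the frequent policy changes. They are cheap because consecutive policies are close on average.

**Theorem 3.3.** *Under A1–A3, if $\bar\tau\le T/4$, then*
$$
\mathfrak R_T\le\rho\bar\tau+30\,T\Big(\varepsilon(n)+\frac\kappa{\sqrt n}\Big)+\frac{9\kappa^2\bar\tau}{\sqrt n}+7\kappa .
$$
*For a suitable $n$, this gives $\mathfrak R_T=\tilde O\big(\kappa^2\,\mathfrak R^*(T)\big)$.*

The proofs are in Appendix A.

For example, take $\varepsilon(m)=\varepsilon_0+c_0/\sqrt m$ and treat $c_0$ and $\kappa$ as constants. For any evaluator, $n\approx T^{2/3}$ gives regret $30\varepsilon_0T+\tilde O(T^{2/3})$. For an on-policy evaluator, the largest admissible $n$ gives $30\varepsilon_0T+\tilde O(\sqrt T)$. For the curve $m^{-\alpha}$, the two rates are $\tilde O(T^{1/(1+\alpha)})$ and $\tilde O(T^{1-\alpha})$.

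## 4 Least-squares estimation with one exploration policy

We now specialize to the setting of Abbasi-Yadkori et al. (2019b). Let $\pi_e$ be an exploration policy with stationary distribution $\mu_e$. Let $\nu=\mu_e\otimes u$, where $u$ is uniform over actions. Given features $\psi(x,a)\in\mathbb R^d$, suppose that
$$
\sup_\pi\min_w\|Q_\pi-\psi^\top w\|_\nu\le\varepsilon_0,\qquad \mu^*\le C\mu_e . \tag{3}
$$
The second condition makes explicit the change of measure from $\nu$ to the norms of A2. It implies $\mu^*\otimes\pi\le AC\,\nu$ for every $\pi$.

We use a version of their least-squares Monte Carlo (LSMC) evaluator. Let $b=\lceil10\kappa\log T\rceil$, and repeat the following $\lfloor m/(3b)\rfloor$ times.

1. Run $\pi_e$ for $b$ steps, reaching a state $x$.
2. Take a uniformly random action $a$, then follow $\pi$ for $2b-1$ steps.
3. Label $(x,a)$ with the sum of the first $b$ of these $2b$ costs minus the sum of the last $b$.

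The evaluator returns the least-squares fit truncated to $[-3\kappa,3\kappa]$, or zero if there are no data.

**Lemma 4.1.** *Under A1 and the first condition in (3), LSMC has price $\rho\le2$ and*
$$
\mathbb E\|\hat Q-Q_\pi\|_\nu^2=O\Big(\varepsilon_0^2+\frac{\kappa^3d\log^4T}{m}\Big).
$$

The proof is in Appendix B. We combine the lemma with Theorem 3.3, taking $n\approx\kappa(ACd)^{1/3}T^{2/3}$. If this $n$ is too large to be admissible, the following bound is trivial.

**Corollary 4.2.** *Under A1 and (3), ML-Politex with LSMC has*
$$
\mathfrak R_T=O\big(\sqrt{AC}\,\varepsilon_0T\big)+\tilde O\big(\kappa(ACd)^{1/3}T^{2/3}+\kappa^2\sqrt T\big).
$$

## 5 Lower bounds

Algorithm 1 stops learning after about $T^{2/3}$ steps when exploration is costly. One might hope to do better by continuing to learn from inexpensive on-policy data. We show that this is impossible in general.

### 5.1 The ticket environment

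The environment contains combination locks with a small prize. Entering a lock at its beginning is free, but a wrong action forfeits the prize without any visible sign. Alternatively, the learner can buy a ticket, which may place it partway through a lock with the prize intact.

**Parameters.** Let $D=\lceil2\log_2T\rceil$. Fix $\kappa\ge2$, $C\ge2$, a number of locks $L$, a ticket price $g\in(0,1]$, a prize $s\in(0,g/4]$ and a large even integer $M$. The unknowns are the codes $\theta_1,\dots,\theta_L\in\{0,1\}^D$ and a set $B\subset[M]$ of size $M/2$.

**States.** The states are arranged in levels.

- Level $0$ is the start state $\circ$.
- Each level $h\in[D]$ has an idle state $z_h$ and lock states $(h,j,y)$, where $j\in[L]$ and $y\in[M]$ is a label. If $h<D$, it also has a waiting state $w_h$.
- Level $D+1$ consists of the states *win* and *lose*.

A lock state is *live* if $y\in B$ and *dead* otherwise. A *fresh* state of level $h$ is a uniformly random live state of that level.

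**Costs.** The actions are $0,1,2$. Playing $2$ at $\circ$ buys a ticket and costs $(1+g)/2$. The cost is $0$ at *win*, $1$ at *lose* and $1/2$ in all other cases.

**Transitions.** At each step the process returns to $\circ$ with probability $1/\kappa$. Otherwise it moves as follows.

1. From $\circ$, actions $0$ and $1$ lead to a fresh state of level $1$ with probability $1/D$, and to $z_1$ otherwise.
2. From $\circ$, action $2$ leads to $z_1$ with probability $1-1/C$. Otherwise rule 3 is applied with $h=0$.
3. From $w_h$, the process moves to a fresh state of level $h+1$ with probability $1/(D-h)$, and to $w_{h+1}$ otherwise.
4. From $z_h$ with $h<D$, it moves to $z_{h+1}$.
5. From $(h,j,y)$ with $h<D$, action $2$ leads to $z_{h+1}$. An action $a\in\{0,1\}$ leads to $(h+1,j,y')$. The label $y'$ is uniform on $B$ if $y\in B$ and $a=\theta_{j,h}$, and uniform on $[M]\setminus B$ otherwise.
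6. From level $D$, a coin decides between *win* and *lose*. The coin is *biased*, with winning probability $1/2+s$, if the state is live in lock $j$ and the action is $\theta_{j,D}$. Otherwise it is fair.
7. From level $D+1$, the process returns to $\circ$.

A *pass* is the segment between consecutive visits to $\circ$. The exploration policy $\pi_e$ always plays $2$. The baseline $\pi^*$ buys no tickets and plays the codes.

The level evolves independently of the actions. With
$$
\beta=1-1/\kappa,\qquad \ell=\sum_{h=0}^{D+1}\beta^h,\qquad\omega=\beta^{D+1},
$$
level $h$ has stationary probability $\beta^h/\ell$.

We use two one-hot feature maps. The *fine* features encode the state-action pair but ignore the label $y$, and have dimension at most $15DL$. The *coarse* features also ignore $j$, and have dimension at most $15D$.

**Lemma 5.1.** *Every ticket environment has the following properties.*

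*(a) Assumption A1 holds, $\pi^*$ is optimal, and $\mu^*\le C\mu_e$.*

*(b) Every evaluator has price at most $g$.*

*(c) The approximation error in (3) is zero for the fine features and at most $s/\sqrt C$ for the coarse features.*

**Lemma 5.2.** *Suppose that $T\ge16\ell$, $L\le T\omega/D$ and $M$ is sufficiently large. For every algorithm started at $\circ$ there are $\theta$ and $B$ such that*
$$
\mathfrak R_T\ge\min\Big\{\frac{gCL}{256\,\ell s^2},\ \frac{sT\omega}{4\ell D}\Big\}.
$$

The first term is the cost of enough tickets to learn the codes. The second is the cost of never learning them. All proofs for this section are in Appendix C.

### 5.2 Minimax regret

In the next two theorems, $c>0$ and $T_0$ are absolute constants, $T\ge T_0$, $A=3$ and $\kappa=D=\lceil2\log_2T\rceil$. The baseline is an optimal policy. The algorithm may know the family of MDPs, the costs and $\pi_e$. It may use the raw trajectory in any way, with unlimited computation.

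**Theorem 5.3.** *For every learning curve $\varepsilon$ and every $\rho\in[0,1]$, there is a family of MDPs with a common evaluator that satisfies A1–A3, such that every algorithm has*
$$
\mathfrak R_T\ge c\,\mathfrak R^*(T)/\log^6T
$$
*on some member of the family.*

The family also satisfies A1 for every larger $\kappa$. Theorems 3.3 and 5.3 therefore give the characterization stated in the abstract. The next theorem matches Corollary 4.2 in $T$, $C$, $d$ and $\varepsilon_0$.

**Theorem 5.4.** *Let $C\ge2$, $d\ge15D$ and $\varepsilon_0\ge0$. There is a family of MDPs with a common exploration policy and common one-hot features of dimension at most $d$ that satisfies A1 and (3), such that every algorithm has*
$$
\mathfrak R_T\ge\frac{c}{\log^3T}\,\min\Big\{T,\ (Cd)^{1/3}T^{2/3}+\sqrt C\,\varepsilon_0T\Big\}
$$
*on some member of the family. The exploration policy excites the features: $\lambda_{\min}(\mathbb E_\nu\psi\psi^\top)\ge c/(Cd\log T)$.*

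Taking $C=2$, $d=15D$ and $\varepsilon_0=0$ gives regret $\tilde\Omega(T^{2/3})$ when all other parameters are constant or polylogarithmic.

The obstruction to $\sqrt T$ regret persists at constant mixing time. Fix $\kappa>4$ and apply Lemma 5.2, for large $T$, with $L=g=1$, $C=2$ and $s=(D/(T\omega))^{1/3}$. Since $\ell\le\kappa$ and $\omega\ge(2T)^{-4/\kappa}$, the regret is $\tilde\Omega(T^{2/3-8/(3\kappa)})$. The exponent exceeds $1/2$ when $\kappa>16$.

### 5.3 Comparison with existing work

**Upper bounds.** With on-policy evaluation, Politex has regret $\tilde O(T^{3/4}+\varepsilon_0T)$, and Hao et al. (2021a) lowered the exponent to $2/3$. Wei et al. (2021) obtained $\sqrt T$ for linear action values when every policy excites the features. Lazić et al. (2021) obtained $\sqrt T$ under a condition on the error of the *average* of the estimates, which they verified for linear functions. Theorem 3.3 gives $\sqrt T$ with neither linearity nor such a condition.

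With one exploration policy, those linear estimators suggest a route to $T^{2/3}$ for linear features. For a general black box we know of no earlier improvement on $T^{4/5}$.

In finite-horizon problems, policy search by dynamic programming (Bagnell et al., 2003) already needs only one evaluation per stage. It does so by freezing the later stages. This does not carry over directly to average cost, where restarting a finite-horizon policy can cost order $\kappa$ each time.

**Techniques.** The estimator in step 4 is the randomized telescoping estimator of McLeish (2011) and Rhee and Glynn (2015), a form of multilevel Monte Carlo (Giles, 2008). The closest use that we know is by Asi et al. (2021), who debias the output of a stochastic convex solver. Dorfman and Levy (2022) and Suttle et al. (2023) use multilevel estimates to remove the bias of Markovian sampling. Here they remove the statistical bias of an arbitrary value estimator. Running an experts algorithm in each state, and controlling transients through slow policy change, goes back to Even-Dar et al. (2009).

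**Lower bounds.** Locks with hidden states are a standard tool (Krishnamurthy et al., 2016). Krishnamurthy et al. (2025) and Li (2026) prove sample-complexity lower bounds for policy learning with exploratory resets, in the absence of policy completeness. Our family is easy to learn, and the difficulty lies in what the samples cost.

Costly information also produces the exponent $2/3$ in partial monitoring (Cesa-Bianchi et al., 2006) and in sparse problems of large ambient dimension (Hao et al., 2020, 2021b). Theorem 5.4 needs only logarithmic dimension. It is consistent with $\sqrt T$ results that assume exact linearity at *every* state, because our features can be inaccurate on dead states, which neither $\pi_e$ nor $\pi^*$ visits.

## 6 Discussion

The reduction from average-cost control to value estimation can be made optimal. One evaluation determines the cost of control, and no algorithm improves on the resulting trade-off in the worst case. In particular, a covering exploration policy together with a value model that is accurate on its distribution supports $T^{2/3}$ regret and no better.

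Some questions remain. Our bounds hold in expectation, and Algorithm 1 is tuned using the learning curve. We have not determined the sharp dependence on $\kappa$. For a fixed mixing time, the optimal exponent in the setting of Section 4 lies between $2/3-8/(3\kappa)$ and $2/3$, and we do not know its value.

## Appendix A. Proofs of Section 3

**Proof of Lemma 3.1.** Condition on the history before phase $k$, and write $Q=Q_{\pi_k}$. Let $\hat Q_0,\dots,\hat Q_J$ be the outputs of the full ladder. They are independent of $I$, and the algorithm observes the first $I+1$ of them. Thus
$$
\mathbb E_kG_k=\mathbb E_k\hat Q_0+\sum_{i=1}^J\Pr(I\ge i)\,2^i\,\mathbb E_k(\hat Q_i-\hat Q_{i-1})=\mathbb E_k\hat Q_J .
$$

Collecting terms gives
$$
G_k=2^I\hat Q_I-\sum_{i<I}2^i\hat Q_i , \tag{4}
$$
and the coefficients sum to one. Since $m\,\varepsilon(m)^2$ is nondecreasing, $\varepsilon(2^i)\le2^{-i/2}\sqrt n\,\varepsilon(n)$. In either norm, Minkowski's inequality gives
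$$
\mathbb E_k\big[\|G_k-Q\|^2\mid I\big]\le\Big(\sum_{i\le I}2^i\varepsilon(2^i)\Big)^2\le\frac{2^I\,n\,\varepsilon(n)^2}{(1-2^{-1/2})^2}\le12\cdot2^I\,n\,\varepsilon(n)^2 .
$$
The claim follows from $\mathbb E\,2^I\le J+1$ and $\|G_k\|^2\le2(3\kappa)^2+2\|G_k-Q\|^2$. ∎

**Proof of Theorem 3.2.** Fix a state and omit it from the notation. Let $W_k=\sum_a\exp(-\eta\sum_{k'<k}\bar G_{k'}(a))$. Since $\exp(-y)\le1-y+y^2$ for $y\ge-1$,
$$
\log(W_{k+1}/W_k)\le-\eta\langle\pi_k,\bar G_k\rangle+\eta^2\langle\pi_k,\bar G_k^2\rangle .
$$
We also have $\log(W_{K+1}/W_1)\ge-\eta\sum_k\langle\pi^*,\bar G_k\rangle-\log A$. The clipping satisfies $\bar G_k^2\le G_k^2$ and $0\le\bar G_k-G_k\le\eta G_k^2/4$. Therefore
$$
\sum_k\langle\pi_k-\pi^*,G_k\rangle\le\frac{\log A}\eta+\eta\sum_k\Big(\langle\pi_k,G_k^2\rangle+\tfrac14\langle\pi^*,G_k^2\rangle\Big).
$$

Let $Z_k$ be the average of $\langle\pi_k-\pi^*,G_k\rangle$ over states drawn from $\mu^*$. The right side above is nonnegative, so Lemma 3.1 gives
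$$
\mathbb E\Big(\sum_kZ_k\Big)_+\le\frac{\log A}\eta+\frac54\eta Kv=\frac94\sqrt{Kv\log A}.
$$

Let $\Delta_k=\lambda_{\pi_k}-\lambda_{\pi^*}$. By (2), Lemma 3.1 and A2, we have $|\mathbb E_kZ_k-\Delta_k|\le2\varepsilon(n)$ and $\mathbb E_kZ_k^2\le4v$. The martingale $\sum_k(Z_k-\mathbb E_kZ_k)$ therefore has expected absolute value at most $2\sqrt{Kv}$. Combining these bounds and substituting $K$ and $v$,
$$
\mathbb E\Big(\frac1K\sum_k\Delta_k\Big)_+\le\frac{17}4\sqrt{\frac v{n(J+1)}}+2\varepsilon(n)\le23\Big(\varepsilon(n)+\frac\kappa{\sqrt n}\Big).\qquad∎
$$

**Proof of Theorem 3.3.** Let $\Gamma$ be the bound in Theorem 3.2. Let $\tau_k\le2n$ be the length of phase $k$, and let $\tau=\sum_k\tau_k$. The lengths are independent with mean $J+1$, and $\tau_k$ is independent of $\pi_k$.

*Overrun.* We let the process run until time $\max\{\tau,T\}$, which changes the regret by at most $\mathbb E(\tau-T)_+$. Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\tau/(2n))\le\exp(\bar\tau/n)$. Using $T\ge4\bar\tau$,
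$$
\mathbb E(\tau-T)_+\le2n\,\mathbb E\exp\Big(\frac{\tau-T}{2n}\Big)\le2n\exp(-\bar\tau/n)\le2^{J+1}\exp(-(J+1)^2)\le1 .
$$

*The phases.* Apply (1) with $\pi=\pi_k$ during phase $k$. In the second bracket, shift each $V_{\pi_k}$ so that it vanishes at a fixed reference state. This bracket telescopes in expectation within each phase. With A3, we obtain
$$
\mathbb E\sum_{t\le\tau}\big(c(x_t,a_t)-\lambda_{\pi^*}\big)\le(J+1)\sum_k\mathbb E\Delta_k+\rho\bar\tau+4\kappa+\sum_{k<K}\mathbb E\,\mathrm{sp}(V_{\pi_{k+1}}-V_{\pi_k}).
$$
The first term is at most $\bar\tau\Gamma\le T\Gamma/4$.

For the last term, consider two policies $\pi,\pi'$. Let $U=V_{\pi'}-V_\pi$ and $f(x)=\langle\pi'(\cdot|x)-\pi(\cdot|x),Q_\pi(x,\cdot)\rangle$. Their Bellman equations give $U=f-(\lambda_{\pi'}-\lambda_\pi)+P_{\pi'}U$, so
$$
\mathrm{sp}(U)\le2\kappa\,\mathrm{sp}(f)\le12\kappa^2\max_x\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1 .
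$$
The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, and (4) gives $\|\bar G_k\|_\infty\le3\kappa\tau_k$. The last term is thus at most $36\kappa^3\eta\bar\tau$. Since $\eta\le1/(4\kappa\sqrt n)$, this is at most $9\kappa^2\bar\tau/\sqrt n$.

*The remaining time.* By (1), the final policy contributes at most
$$\mathbb E\Big[(T-\tau)_+\frac1K\sum_k\Delta_k\Big]+2\kappa\le T\Gamma+2\kappa .$$
Adding the three parts proves the first claim.

The second claim is trivial if $\mathfrak R^*(T)=T$ or $T<4\lceil\log A\rceil$. Otherwise, let $m$ attain the inner minimum in $\mathfrak R^*(T)$. Take the largest power of two $n\le m$ with $\bar\tau\le T/4$. Then $m/n=O(\log^2T\log A)$ and $\varepsilon(n)\le\sqrt{m/n}\,\varepsilon(m)$. Since $n^{-1/2}\le\varepsilon(n)$, the first claim gives $\mathfrak R_T\le\rho\bar\tau+76\kappa^2T\varepsilon(n)=\tilde O(\kappa^2\mathfrak R^*(T))$. ∎

## Appendix B. Proof of Lemma 4.1

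Data collection takes either no steps or $m'\ge3b\ge2\kappa$ steps. In the second case its contribution to A3 is at most $m'+2\kappa\le2m$. Hence $\rho\le2$.

If there are no data, then $m<3b$ and the error bound follows from $|Q_\pi|\le3\kappa$. Otherwise let $N=\lfloor m/(3b)\rfloor\ge m/(6b)$. Given the past, each sampled state is within $\gamma^b\le T^{-10}$ of $\mu_e$ in total variation. The data can therefore be coupled with $N$ independent examples whose inputs have law $\nu$, with failure probability at most $T^{-9}$.

The labels lie in $[-b,b]$. Their conditional mean $f$ satisfies
$$\|f-Q_\pi\|_\infty\le2\sum_{t\ge b}\gamma^{t-1}\le1/T .$$

We use Theorem 11.3 of Györfi et al. (2002). For $N$ independent examples with labels in $[-b,b]$, it states that the least-squares fit $\hat f$ over a linear space of dimension $d$, truncated to $[-b,b]$, satisfies
$$
\mathbb E\|\hat f-f\|_\nu^2\le8\min_w\|\psi^\top w-f\|_\nu^2+O\big(b^2d(1+\log N)/N\big).
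$$
Truncating further to $[-3\kappa,3\kappa]$ can only reduce the distance to $Q_\pi$. Substituting $N$ and $b$ proves the lemma, since the coupling error and the bias of $f$ are of lower order. ∎

## Appendix C. Proofs of Section 5

We begin with an identity used in both lemmas. Under $\pi^*$, a pass that reaches level $D+1$ has a biased coin with probability $1/D$. Hence $\lambda_{\pi^*}=\frac12-\frac{s\omega}{\ell D}$.

Consider any algorithm run for $T$ steps from $\circ$. Let $N$ be the number of tickets it buys. Let $N_0$ and $N_1$ count the visits to level $D+1$ through a biased coin in passes without and with a ticket, respectively. Since $N_1\le N$ and $s\le g/4$,
$$
\mathfrak R_T=\frac g2\mathbb EN+s\Big(\frac{T\omega}{\ell D}-\mathbb EN_0-\mathbb EN_1\Big)\ge\frac g4\mathbb EN+s\Big(\frac{T\omega}{\ell D}-\mathbb EN_0\Big). \tag{5}
$$

Let $q_h$ be the expected number of visits to level $h$. Then $q_{h+1}\le\beta q_h$ and $\sum_hq_h=T$, so $q_{D+1}\le T\omega/\ell$. A pass without a ticket enters a lock with probability $1/D$, independently of the levels. Therefore
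$$
\mathbb EN_0\le\frac{T\omega}{\ell D}. \tag{6}
$$

**Proof of Lemma 5.1.** (a) The return to $\circ$ gives the contraction factor $1-1/\kappa\le\gamma$. Inequalities (5) and (6) hold for runs of any length, so $\pi^*$ is optimal.

The two policies have the same stationary law of levels. Rule 3 makes the entry level uniform on $[D]$. Thus, given a level $h\in[D]$, the live states have probability $1/D$ under $\pi^*$ and $1/(CD)$ under $\pi_e$, spread uniformly in both cases. The only other state of that level visited by $\pi^*$ is $z_h$, which has conditional probability at least $1/2$ under $\pi_e$. The ratio of probabilities is $1$ at level $0$ and at most $3/2$ at level $D+1$. Hence $\mu^*\le C\mu_e$.

(b) Start from two state-action pairs at the same level $h\le D$ and couple their levels. The two runs can be made identical from the next visit to $\circ$ onward. Before that visit, their expected costs differ only through the coin and, if $h=0$, the ticket. Their action values therefore differ by at most $s$ if $h\ge1$, and by at most $g/2+s\le g$ if $h=0$. Actions have no effect at level $D+1$. So $Q_\pi-V_\pi\le g$ everywhere.

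(c) The policy $\pi_e$ never visits a dead state. At a live state, neither the cost nor the transition law depends on the label, so neither does $Q_\pi$. The fine features are thus exact on the support of $\nu$. By the argument in (b), merging the locks adds an error of at most $s$ on live states. These states have probability at most $1/C$ under $\nu$. ∎

**Proof of Lemma 5.2.** Draw $\theta$ and $B$ uniformly at random. It suffices to bound the average regret.

*Step 1: the labels are uninformative.* Given $\theta$ and the past trajectory, $B$ is uniform among the sets consistent with the live or dead status of the labels seen so far. The next label, whether live or dead, is new with probability at least $1-2T/M$. If it is new, it is uniform among the new labels. Its law is therefore within $3T/M$ of uniform in total variation.

Consequently, the trajectory is within $3T^2/M$ of a *blind* process. In that process the status is a hidden variable that follows the same rules, and the labels are independent and uniform. The two average regrets differ by at most $3T^3/M$. We prove twice the claimed bound for the blind process, for which (5) and (6) remain valid. The lemma then follows for large $M$.

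*Step 2: opening a lock requires tickets.* Say that lock $j$ is *opened* when the learner first plays all of $\theta_j$ in that lock during a pass without a ticket. This moment precedes the coin of that pass. Let $O_j$ be the event that lock $j$ is opened by time $T$.

Let $\mathbb P$ be the joint law of $\theta$ and the trajectory, stopped when lock $j$ is opened or at time $T$. Let $\mathbb P_j$ be the corresponding law when all coins of lock $j$ are fair. With fair coins, the unstopped trajectory is independent of $\theta_j$ and contains at most $T$ guesses of it. So $\mathbb P_j(O_j)\le T2^{-D}\le1/T$.

Given $\theta$, the status is determined by the observed trajectory, and the two laws differ only at biased coins of lock $j$. Before the lock is opened, each such coin ends a pass with a ticket. A ticket leads into lock $j$ with probability at most $1/(CL)$. Each biased coin contributes at most $4s^2$ to the relative entropy. By the chain rule,
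$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_j)\le\frac{4s^2\,\mathbb EN}{CL}.
$$
The Donsker–Varadhan inequality, applied to the indicator of $O_j$, gives $\mathbb P(O_j)\le\mathrm{KL}(\mathbb P\|\mathbb P_j)+2\mathbb P_j(O_j)$. Thus
$$
\mathbb P(O_j)\le\varphi:=\frac{4s^2\,\mathbb EN}{CL}+\frac2T .
$$

*Step 3: the trade-off.* A pass counted by $N_0$ either opens its lock or enters one that is already open. The expected number of the first kind is at most $L\varphi$. A pass starting at time $t$ is of the second kind with conditional probability at most $\omega/D$ times the fraction of locks open at that time. Hence
$$
\mathbb EN_0\le L\varphi+\frac{T\omega}D\varphi\le\frac{2T\omega}D\varphi .
$$

If $\mathbb EN\le CL/(32\ell s^2)$, then $\varphi\le1/(4\ell)$, and (5) gives regret at least $sT\omega/(2\ell D)$. Otherwise, (5) and (6) give regret at least $gCL/(128\ell s^2)$. ∎

For the remaining proofs, $\kappa=D$. Then $\omega\ge1/8$ and $\ell\le D+2$. For large $T$ and $L\le T/(8D)$, Lemma 5.2 yields
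$$
\mathfrak R_T=\Omega\Big(\min\Big\{\frac{gCL}{Ds^2},\ \frac{sT}{D^2}\Big\}\Big). \tag{7}
$$

**Proof of Theorem 5.3.** Take $C=2$ and let $\bar\varepsilon(m)=\min\{1,\varepsilon(m)\}$. We construct a family with regret $\Omega(\mathfrak R^*(T)/D^2)$, and an evaluator with price at most $\rho$ and error $O(\log^4T)\,\varepsilon(m)$. Dividing all costs and estimates by this $O(\log^4T)$ factor gives A2, preserves A3, and proves the theorem. The evaluator uses only the policy and the trajectory, so Lemma 5.2 covers algorithms that call it.

*Case 1: $\rho\ge\bar\varepsilon(T)$.* Let $n$ be the smallest integer with $\rho n\ge T\bar\varepsilon(n)$. Then $2\le n\le T$ and $\mathfrak R^*(T)\le2\rho n$. By minimality,
$$\rho(n-1)<T\bar\varepsilon(n-1)\le\sqrt2\,T\bar\varepsilon(n),$$
so $T\bar\varepsilon(n)\ge\rho n/3$. Set
$$
g=\rho,\qquad s=\bar\varepsilon(n)/4,\qquad L=\big\lceil n\,\bar\varepsilon(n)^2/(32D)\big\rceil .
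$$
Then $s\le g/4$, and $L\le T/(8D)$ for large $T$. Both terms in (7) are $\Omega(\rho n/D^2)$.

The evaluator is LSMC, with the coarse features when $m\le n$ and the fine features when $m>n$. Its price is at most $\rho$ by Lemma 5.1(b). Both measures in A2 are at most $6\nu$. By Lemmas 4.1 and 5.1(c), its mean-square error is at most $O(\log^8T)$ times
$$
\begin{cases}s^2+1/m\le2\varepsilon(m)^2,& m\le n,\\[2pt] L/m\le\big(n\,\varepsilon(n)^2+1\big)/m\le2\varepsilon(m)^2,& m>n.\end{cases}
$$

*Case 2: $\rho<\bar\varepsilon(T)$.* Now $\mathfrak R^*(T)\le2T\bar\varepsilon(T)$. Set $g=1$, $s=\bar\varepsilon(T)/4$ and $L=\lfloor T/(8D)\rfloor$. Then (7) is $\Omega(sT/D^2)$.

The evaluator follows $\pi$, so its price is zero. It returns the action-value function $Q_\pi^0$ of the environment in which all coins are fair. This function depends on $\pi$ only through $\pi(2|\circ)$, and does not depend on $\theta$ or $B$.

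Let $E$ be the set of state-action pairs that lead to a biased coin, and let $p$ be its stationary probability under $\pi$. Then
$$
Q_\pi^0(x,a)-Q_\pi(x,a)=s\beta\Big(\sum_{t\ge0}\big[\Pr((x_t,a_t)\in E\mid x_0=x,a_0=a)-p\big]-p\Big).
$$
The sum is an action-value function for costs in $[0,1]$, so its absolute value is at most $3\kappa$. The error is therefore at most $4Ds\le D\,\varepsilon(m)$ for all $m\le T$. ∎

**Proof of Theorem 5.4.** Take $g=1$. It suffices to obtain each of the two terms separately and use the family with the larger bound.

For the first term, use the fine features with
$$
L=\min\Big\{\Big\lfloor\frac d{15D}\Big\rfloor,\Big\lfloor\frac T{8D}\Big\rfloor\Big\},\qquad s=\min\Big\{\frac14,\Big(\frac{CL}T\Big)^{1/3}\Big\}.
$$
The approximation error is zero. Since $CL/s^2\ge sT$ and $L=\Omega(\min\{d,T\}/D)$, the bound (7) is
$$\Omega\big(\min\{T,(Cd)^{1/3}T^{2/3}\}/D^{7/3}\big).$$

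For the second term, assume $\varepsilon_0>0$. Use the coarse features with $L=\lfloor T/(8D)\rfloor$ and $s=\min\{1/4,\sqrt C\varepsilon_0\}$. The approximation error is at most $\varepsilon_0$ by Lemma 5.1(c), and (7) is $\Omega(sT/D^2)$.

Finally, $\mathbb E_\nu\psi\psi^\top$ is diagonal, and each level has probability $\Omega(1/D)$. Its entries are $\Omega(1/(CD^2L))$ for the fine features and $\Omega(1/(CD^2))$ for the coarse features. With the choices above, both are $\Omega(1/(Cd\log T))$. ∎
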